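# Quasi-Static Multiple-Antenna Fading Channels With Infinite Dispersion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang, Durisi, Koch, and Polyanskiy proved that, for sufficiently regular quasi-static fading, the maximal coding rate at blocklength $n$ is within $O(n^{-1}\log n)$ of the outage capacity. Their regularity conditions are much stronger when the transmitter does not know the channel. This paper shows that stronger conditions are necessary. We consider one receive antenna, a per-codeword power constraint, and no channel knowledge at the transmitter. For a uniform linear array of $t$ antennas and a single path of constant gain, whose spatial frequency has a bounded unimodal density, we determine the outage capacity. When the shortest arc of probability $1-\epsilon$ has length strictly between $1/t$ and $1-1/t$, the backoff from outage capacity is $w\sqrt{V\log n/(2n)}+O(1/\sqrt n)$, with explicit $w\in(0,1)$ and $V>0$. The dispersion is thus infinite on an interval of error probabilities. For every fading law and almost every $\epsilon$ with positive outage capacity, the backoff is at most $\sqrt{V\log n/n}+O(1/\sqrt n)$. The constant in this bound cannot be lowered, even among three-antenna laws that satisfy all hypotheses of the zero-dispersion theorem for an informed transmitter.

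## I. Introduction

Consider a fading channel whose coefficients are random but fixed for the duration of a codeword. Let $R^*(n,\epsilon)$ be the maximal rate at blocklength $n$ and error probability $\epsilon$, and let $C_\epsilon$ be the outage capacity. Yang, Durisi, Koch, and Polyanskiy [1] showed that, under regularity conditions on the fading,

$$R^*(n,\epsilon)=C_\epsilon+O\!\left(\frac{\log n}{n}\right).\tag{1}$$

The $1/\sqrt n$ penalty of the AWGN channel [2] is absent, so the dispersion is zero. Noise shifts the decoding threshold by a nearly symmetric amount of order $1/\sqrt n$. The effect of this shift cancels to first order if the law of the received signal-to-noise ratio (SNR) is smooth at the threshold.

With channel state information at the transmitter (CSIT), the smoothness needed in [1, Th. 3] concerns only the eigenvalues of the channel. The same is true for isotropic codewords [1, Th. 11]. For general codes without CSIT, [1, Th. 9] requires a smooth probability density function (pdf) of the whole channel matrix, with tail bounds. The difference is attributed there to a minimization over covariance matrices in the converse bound. One may therefore hope that the weaker conditions suffice in all cases.

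They do not, and the obstruction is the optimization of the covariance matrix itself. An outage-optimal beam wastes no power, so its ripples descend exactly to the decoding threshold. Each ripple puts a singularity in the law of the SNR at that threshold. When $\epsilon$ changes, the beam changes and the singularity follows the threshold.

*Previous results.* Mixtures of finitely many channels have $1/\sqrt n$ second-order terms [3], [4]. For general mixtures of discrete channels, [5] gives a second-order achievability bound, and a converse when the components are well ordered. For compound channels, perturbing the input distribution on the scale $1/\sqrt n$ affects the dispersion [6]. A vanishing second-order term has also been established for covert communication over quasi-static channels [7].

The closest earlier result is [8]. With CSI at both ends and a *long-term* power constraint, the backoff is $\sqrt{V\log n/n}+O(1/\sqrt n)$, because channel inversion puts an atom in the law of the SNR. We use the same balance between an SNR margin and a residual error probability. Here, however, the transmitter cannot adapt, and every codeword meets the power constraint. We know of no earlier example in this setting with infinite dispersion on an interval of $\epsilon$.

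*Contributions.* All results are for one receive antenna and no CSIT. They hold with or without CSI at the receiver (CSIR).

1. For a constant-gain line-of-sight channel whose spatial frequency has a bounded unimodal pdf, we find the outage capacity (Theorem 2) and the second-order behavior in Table I (Theorem 3).
2. For a uniform spatial frequency, $1/t<\epsilon<1-1/t$, and noninteger $t\epsilon$, infinite dispersion survives small smooth variations of the gain with direction (Theorem 4).
3. For every fading law and almost every $\epsilon$ with $C_\epsilon>0$, the backoff is at most $\sqrt{V\log n/n}+O(1/\sqrt n)$ (Theorem 5).
4. Three-antenna laws that meet all hypotheses of [1, Ths. 3 and 11] come arbitrarily close to this constant for all $\epsilon<1/3$ (Theorem 6).

**Table I.** Line-of-sight fading; $L$ is the length of the shortest arc of probability $1-\epsilon$.

| Angular uncertainty | Backoff $C_\epsilon-R^*(n,\epsilon)$ | Dispersion |
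|---|---|---|
| $L<1/t$, Lipschitz pdf | $O(n^{-1}\log n)$ | zero |
| $1/t<L<1-1/t$ | $\sim w\sqrt{V\log n/(2n)}$ | infinite |
| $L>1-1/t$ | $\sim b_\epsilon\sqrt{V/n}$ | positive and finite |

*Proof techniques.* The angle decoder of [1] and a standard converse reduce coding to an optimization over beams. The cheapest beam covering a given arc is classical: it is Selberg's majorant for special lengths [9], and a Chebyshev–Markov–Stieltjes majorant in general [10]. Its optimality is certified by a Szegő quadrature [11]. We show that no other set of the same measure is cheaper to cover, by pulling this quadrature back through a Blaschke product. That step uses Clark's measures [12] and a function introduced by Stein and Weiss [13]. The converse then shows that a good beam must lift all of its ripples above the threshold, and the quadrature gives the cost of doing so.

*Notation.* Logarithms are natural, $Z$ is a standard normal variable independent of the fading, and $Q(z)=\mathbb P[Z>z]$. On the circle $\mathbb T=\mathbb R/\mathbb Z$, $|E|$ is Lebesgue measure and $\int p$ is the mean of $p$. The set $\mathcal T$ consists of the real trigonometric polynomials of degree at most $t-1$. Its nonnegative members form $\mathcal P$ and are called *beams*. A nonzero member of $\mathcal T$ has at most $2t-2$ zeros, counted with multiplicity. The letters $c$ and $C$ denote positive constants that may change from line to line. They do not depend on $n$, nor on the large constant $K$ chosen in several proofs.

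## II. System Model

The channel has $t\ge2$ transmit antennas and one receive antenna:

$$\mathbf Y=\mathsf X\mathbf H+\mathbf W.$$

The codeword $\mathsf X\in\mathbb C^{n\times t}$ satisfies $\|\mathsf X\|_F^2\le n\rho$. The noise $\mathbf W\sim\mathcal{CN}(\mathbf 0,\mathsf I_n)$ is independent of the fading vector $\mathbf H\in\mathbb C^t$. The encoder does not know $\mathbf H$.

Let $R^*_{\rm no}(n,\epsilon)\le R^*_{\rm rx}(n,\epsilon)$ be the maximal rates without and with CSIR, at maximal error probability $\epsilon\in(0,1)$. A statement about $R^*$ applies to both.

For a matrix $\mathsf Q\succeq0$ with $\operatorname{tr}\mathsf Q\le\rho$, the received SNR is $S_{\mathsf Q}=\mathbf H^{\rm H}\mathsf Q\mathbf H$. Define

$$F(s)=\min_{\mathsf Q}\mathbb P[S_{\mathsf Q}<s],\qquad s_\epsilon=\sup\{s:F(s)\le\epsilon\},$$

$$C_\epsilon=\log(1+s_\epsilon),\qquad V=1-(1+s_\epsilon)^{-2}.$$

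The minimum exists by lower semicontinuity and compactness. We assume $s_\epsilon>0$. For $\epsilon\ne1/2$, the dispersion is $\limsup_n n(C_\epsilon-R^*)^2/Q^{-1}(\epsilon)^2$.

## III. Reduction to a Smoothed Outage Problem

Let $\sigma=\sqrt{(1+2/s_\epsilon)/n}$ and

$$\Psi_n(b)=\inf_{\mathsf Q}\mathbb P\big[(1+b\sigma)S_{\mathsf Q}<s_\epsilon(1+\sigma Z)\big].$$

The next lemma is a form of the normal approximation of [1] that holds for every fading law and includes the optimization over $\mathsf Q$.

**Lemma 1.** Let $b=b_n=O(\sqrt{\log n})$. For large $n$:

1. If $\Psi_n(b)\le\epsilon-4/n$, then $R^*_{\rm no}\ge C_\epsilon-b\sqrt{V/n}-O(n^{-1}\log n)$.
2. If $\Psi_n(b)\ge\epsilon+4/n$, then $R^*_{\rm rx}\le C_\epsilon-b\sqrt{V/n}+O(n^{-1}\log n)$.

*Proof:* See Appendix A. ∎

Writing $s=s_\epsilon/(1+b\sigma)$, we have

$$\Psi_n(b)\ge\mathbb E\big[F(s(1+\sigma Z))\big].\tag{2}$$

With a single transmit antenna, (2) would be an equality, and smoothness of $F$ with $F'>0$ would give (1). With several antennas, the right side lets $\mathsf Q$ depend on the noise, which a code cannot do.

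## IV. Line-of-Sight Fading

In this section

$$\mathbf H=\big(1,e^{2\pi i\Theta},\dots,e^{2\pi i(t-1)\Theta}\big)^{\rm T},\tag{3}$$

where the spatial frequency $\Theta\in\mathbb T$ has a bounded unimodal pdf $f$. Unimodal means that the circle splits into an arc where $f$ is nondecreasing and an arc where it is nonincreasing. Examples are the von Mises laws and the uniform law on a sector. Uniform $\Theta$ gives the uniform random line-of-sight model of massive MIMO [14].

By the Fejér–Riesz theorem, $S_{\mathsf Q}=p(\Theta)$, where $p$ ranges over all beams with $\int p\le\rho$.

Let $\Pi(\ell)$ be the largest probability of a set of measure $\ell$. By unimodality it is attained by an arc. Define $L\in(0,1)$ by $\Pi(L)=1-\epsilon$. The function $\Pi$ is the integral of the decreasing rearrangement of $f$. Hence it is concave and Lipschitz, and its slope is bounded away from zero on $[0,L+\eta]$ for some $\eta>0$.

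### A. Outage Capacity

Let $I=[-L/2,L/2]$ and $k=\lceil tL\rceil$. If $tL$ is an integer, put $\varphi\equiv0$. Otherwise let

$$\varphi(x)=\frac{1-a^2}{|1-ae^{2\pi ix}|^2},\qquad \frac{1+a}{1-a}\tan\frac{\pi L}2=\tan\frac{\pi(k-tL)}2.$$

This choice of $a\in(-1,1)$ gives $\int_I(t+\varphi)=k$.

The *nodes* are the points $x_j\in\mathbb T$ at which $\int_{-L/2}^{x_j}(t+\varphi)$ is an integer. Their *weights* are $\lambda_j=1/(t+\varphi(x_j))$. There are $N=t$ nodes if $tL$ is an integer, and $N=t+1$ otherwise.

Both endpoints of $I$ are nodes, and each has weight

$$\lambda_0=\left(t+\frac{|\sin\pi tL|}{\sin\pi L}\right)^{-1}.$$

There are $k-1$ *interior* nodes strictly inside $I$. The remaining nodes are *exterior*, and at least one exists exactly when $L<1-1/t$. Set

$$A(L)=\sum_{x_j\in I}\lambda_j,\qquad w=1-\frac{2\lambda_0}{A(L)}.$$

Thus $w$ is the share of $A(L)$ carried by the interior nodes.

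**Theorem 2.** For the channel (3) and every $\epsilon\in(0,1)$,

$$C_\epsilon=\log\big(1+\rho/A(L)\big).$$

*Proof:* See Appendix B. ∎

In particular, $A(L)=2\lambda_0$ for $L\le1/t$, and $A(L)=1$ for $L\ge1-1/t$.

### B. Asymptotic Analysis

**Theorem 3.** Consider the channel (3), with $f$ bounded and unimodal.

1. If $L<1/t$ and $f$ is Lipschitz, then $R^*=C_\epsilon+O(n^{-1}\log n)$.
2. If $1/t<L<1-1/t$, then $0<w<1$ and
$$R^*(n,\epsilon)=C_\epsilon-w\sqrt{\frac{V\log n}{2n}}+O\!\left(\frac1{\sqrt n}\right).\tag{4}$$
3. If $L>1-1/t$, then $R^*=C_\epsilon-b_\epsilon\sqrt{V/n}+o(1/\sqrt n)$, where
$$b_\epsilon=\inf\Big\{\textstyle\int v:\ v\in\mathcal T,\ \mathbb E[Q(v(\Theta))]\le\epsilon\Big\}\in\big(0,Q^{-1}(\epsilon)\big].$$

*Proof:* See Appendix C for part 2, and Appendix D for parts 1 and 3. ∎

The two boundary values $L=1/t$ and $L=1-1/t$ are not treated.

*Remark 1.* For uniform $\Theta$ we have $L=1-\epsilon$. If $\epsilon=j/t$ with $2\le j\le t-2$, then

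$$C_\epsilon=\log\left(1+\frac{\rho t}{t-j+1}\right),\qquad w=\frac{t-j-1}{t-j+1}.$$

If $\Theta$ is uniform on a sector of length in $(1/t,1-1/t]$, then (4) holds for all sufficiently small $\epsilon$.

*Remark 2.* The singularity is not visible in $F$. Let $\Theta$ be uniform, $1/t<L<1-1/t$, and $tL$ noninteger. The nodes depend analytically on $L$, and $A'(L)>0$ by Lemma 9. Hence $F(s)=1-A^{-1}(\rho/s)$ is real-analytic near $s_\epsilon$, with positive derivative.

### C. Direction-Dependent Gain

In (3), the norm of $\mathbf H$ is constant. The next result shows that this is not the cause of (4).

**Theorem 4.** Let $\Theta$ be uniform, $1/t<\epsilon<1-1/t$, and $t\epsilon$ noninteger. There is an $\eta>0$ with the following property. If (3) is multiplied by $\sqrt{g(\Theta)}$, where $\|g-1\|_{C^2(\mathbb T)}\le\eta$, then

$$C_\epsilon-R^*(n,\epsilon)\ge c\sqrt{\log n/n}\quad\text{for all large }n.$$

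*Proof:* See Appendix E. ∎

## V. General Fading

### A. A Universal Bound

Consider the growth condition

$$\liminf_{s\to s_\epsilon}\frac{F(s)-\epsilon}{s-s_\epsilon}>0.\tag{5}$$

When $F(s_\epsilon)=\epsilon$, this is Condition 3 of [1, Th. 9]. It holds wherever the monotone function $\epsilon\mapsto s_\epsilon$ has a finite derivative, and hence for almost every $\epsilon$.

**Theorem 5.** Let $\mathbf H\in\mathbb C^t$ have any law, and assume $s_\epsilon>0$ and (5).

1. $|R^*-C_\epsilon|\le\sqrt{V\log n/n}+O(1/\sqrt n)$.
2. If $F$ also has a Lipschitz derivative near $s_\epsilon$, then $R^*\le C_\epsilon+O(n^{-1}\log n)$.

*Proof:* See Appendix F. ∎

With one receive antenna, the converse half of (1) therefore needs only regularity of $F$. It is the achievability half that fails in our examples.

### B. Tightness

**Theorem 6.** For every $w_0<1$, there is a law of $\mathbf H\in\mathbb C^3$ such that, for all $\rho>0$ and all $\epsilon\in(0,1/3)$:

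1. All hypotheses of [1, Ths. 3 and 11] hold. Namely, $\|\mathbf H\|^2$ has a $C^\infty$ pdf and finite mean, and this pdf is positive at the $\epsilon$-quantile. So the dispersion is zero with CSIT and with isotropic codewords.
2. $F$ is real-analytic near $s_\epsilon$, and $F'(s_\epsilon)>0$.
3. Without CSIT, for some $w_\epsilon\in(w_0,1)$,
$$R^*(n,\epsilon)=C_\epsilon-w_\epsilon\sqrt{V\log n/n}+O(1/\sqrt n).$$

*Proof:* See Appendix F. ∎

*Remark 3.* None of our examples has a pdf on $\mathbb C^t$, so they do not contradict [1, Th. 9]. We do not settle whether the mere existence of such a pdf would give (1) for almost every $\epsilon$.

*Remark 4.* Independent log-normal shadowing restores (1) wherever (5) holds. It bounds the second derivative of $s\mapsto\mathbb P[S_{\mathsf Q}<s]$ near $s_\epsilon$, uniformly in $\mathsf Q$. Hence $\Psi_n(b)=F(s)+O(1/n)$, and Lemma 1 applies with $b=\pm K\sigma$.

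## VI. Conclusion

Without CSIT, a continuum of fading states and a smooth outage function do not imply zero dispersion. Under the hypotheses that suffice with CSIT, together with (5), the general guarantee for one receive antenna is a backoff of $\sqrt{V\log n/n}$, and its constant is sharp. The same order occurs for a standard line-of-sight model once the angular uncertainty exceeds one beamwidth and stays more than one beamwidth short of the full circle. In that regime, convergence to capacity is asymptotically slower than on the AWGN channel.

## Appendix A: Proof of Lemma 1

Let $s=s_\epsilon/(1+b\sigma)$ and $s_\pm=s(1\pm K\log n/n)$. Then

$$\log(1+s_\pm)=C_\epsilon-b\sqrt{V/n}+O(n^{-1}\log n).$$

Fix a codeword with $\mathsf X^{\rm H}\mathsf X=n\mathsf Q$. Let $W_0\sim\mathcal N(0,1/2)$ be the real component of $\mathbf W$ along $\mathsf X\mathbf H$, or along any fixed direction if $\mathsf X\mathbf H=\mathbf 0$. The pair $(W_0,\|\mathbf W\|)$ is independent of $\mathbf H$. Define

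$$T_\pm=\big(\sqrt{s_\pm}\,\|\mathbf W\|-W_0\big)/\sqrt n.$$

We use the Komlós–Major–Tusnády theorem [15]. A sum $\Sigma_m$ of $m$ i.i.d. standardized variables with exponential moments can be coupled to a standard normal $Z_1$ so that

$$\mathbb P\big[|\Sigma_m-\sqrt mZ_1|>C\log m+x\big]\le Ce^{-cx}.$$

Apply this to the $2n-1$ squares that make up $\|\mathbf W\|^2-W_0^2$. With probability at least $1-1/n$, we get $T_\pm>0$ and

$$T_\pm^2=s_\pm\left(1+\frac{Z_1-2W_0/\sqrt{s_\epsilon}}{\sqrt n}+O\!\left(\frac{\log n}n\right)\right).$$

The middle term is $\sigma Z$ for a standard normal $Z$. Thus, for large $K$, with probability at least $1-1/n$,

$$T_\pm>0\quad\text{and}\quad T_-^2\le s(1+\sigma Z)\le T_+^2.\tag{6}$$

*Achievability.* Choose $\mathsf Q$ within $1/n$ of the infimum in $\Psi_n(b)$. Draw codewords $\sqrt n\,\mathsf U_j\mathsf Q^{1/2}$, where the $\mathsf U_j$ are independent and uniform among $n\times t$ matrices with orthonormal columns. The decoder looks for a unique $j$ such that the squared sine of the angle between $\mathbf Y$ and $\operatorname{span}\mathsf U_j$ is at most $1/(1+s_-)$.

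Suppose $\sqrt{S_{\mathsf Q}}\ge T_-$. The projection of $\mathbf Y$ on the correct span has squared length at least $(\sqrt{nS_{\mathsf Q}}+W_0)^2\ge s_-\|\mathbf W\|^2$. The orthogonal component has squared length at most $\|\mathbf W\|^2$. So the correct codeword passes the test.

For a wrong codeword, the squared sine has the $\mathrm{Beta}(n-t,t)$ law. It passes with probability at most $n^t(1+s_-)^{-(n-t)}$.

With $M=\lfloor n^{-t-1}(1+s_-)^{n-t}\rfloor$, the average error is at most $\Psi_n(b)+3/n\le\epsilon-1/n$. By Markov's inequality, some code has at least $M/n$ codewords with error at most $\epsilon$. Keeping those proves part 1.

*Converse.* By the Hayashi–Nagaoka bound [16], for any auxiliary output law, a code of size $M$ and error $\epsilon$ has a codeword whose log-likelihood ratio $\imath$ satisfies

$$\mathbb P[\imath\le\log(M/n)]\le\epsilon+1/n.$$

Take the law under which $\mathbf Y\sim\mathcal{CN}(\mathbf 0,(1+s_+)\mathsf I_n)$ is independent of $\mathbf H$. Then

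$$\imath=n\log(1+s_+)+\frac{(\sqrt{nS_{\mathsf Q}}+W_0)^2-W_0^2-s_+\|\mathbf W\|^2}{1+s_+}.$$

The fraction is nonpositive when $\sqrt{S_{\mathsf Q}}<T_+$. By (6), $M\ge n(1+s_+)^n$ would imply $\Psi_n(b)\le\epsilon+2/n$. This proves part 2. ∎

## Appendix B: Extremal Beams and Proof of Theorem 2

Identify $x\in\mathbb T$ with $e^{2\pi ix}$. Let $B$ be a finite Blaschke product with $B(0)=0$, and let $|\tau|=1$. Then [12]

$$\frac{\tau+B(z)}{\tau-B(z)}=\sum_{B(\zeta)=\tau}\frac1{|B'(\zeta)|}\,\frac{\zeta+z}{\zeta-z}.$$

Indeed, both sides have the same poles and residues, are imaginary on the circle, and are real at $0$.

Setting $z=0$ shows that the weights $1/|B'(\zeta)|$ sum to one. If $B(z)=O(z^t)$, comparing Taylor coefficients gives

$$\int p=\sum_{B(\zeta)=\tau}\frac{p(\zeta)}{|B'(\zeta)|},\qquad p\in\mathcal T.\tag{7}$$

Take $B(z)=z^t$ if $tL$ is an integer, and $B(z)=z^t(z-a)/(1-az)$ otherwise. Let $\tau$ be its value at the endpoints of $I$. Since $|B'|=t+\varphi$ on the circle, (7) becomes

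$$\int p=\sum_j\lambda_jp(x_j),\qquad p\in\mathcal T.\tag{8}$$

**Lemma 7.** If $p\in\mathcal P$ and $|\{p\ge1\}|\ge L$, then $\int p\ge A(L)$.

*Proof:* Choose a union $E\subset\{p\ge1\}$ of $m$ disjoint nondegenerate closed arcs with $|E|=L$. Let $\alpha_l$ and $\beta_l$ be their initial and final points on the unit circle. Define

$$\Gamma_E(z)=\exp\left(\pi i\int_E\frac{e^{2\pi ix}+z}{e^{2\pi ix}-z}\,dx\right)=e^{i\pi L}\prod_{l=1}^m\frac{1-z\bar\beta_l}{1-z\bar\alpha_l}.$$

The argument of $\Gamma_E(z)$ is $\pi$ times the harmonic measure of $E$ at $z$. So $\Gamma_E$ maps the disk into the upper half-plane. On the circle, it is negative in the interior of $E$ and positive off $E$.

For the single arc $I$, the function $\Gamma_I$ is a Möbius map onto the upper half-plane, and $\Gamma_I(0)=\Gamma_E(0)$. Hence $\omega=\Gamma_I^{-1}\circ\Gamma_E$ is a Blaschke product of degree $m$, with $\omega(0)=0$ and $\omega^{-1}(I)=E$.

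Now $B\circ\omega$ is also $O(z^t)$, so (7) gives

$$\int p=\sum_j\lambda_j\sum_{\omega(\zeta)=x_j}\frac{p(\zeta)}{|\omega'(\zeta)|}.\tag{9}$$

Each inner sum is a weighted average of values of $p$. It is at least $1$ if $x_j\in I$, and at least $0$ otherwise. ∎

**Lemma 8.** Let $L<1-1/t$.

1. There is a beam $p_L\ge\mathbf 1_I$ with equality exactly at the nodes, and with $p_L''>0$ at all interior and exterior nodes. By (8), $\int p_L=A(L)$.
2. Every beam $p\ge\mathbf 1_I$ with $\int p=A(L)$ has nonzero slope at both endpoints of $I$.

*Proof:* Suppose that $p\in\mathcal T$ satisfies

$$p=\mathbf 1_I\text{ at all nodes},\qquad p'=0\text{ at the interior and exterior nodes}.\tag{10}$$

Call the two gaps between an endpoint and an exterior node *transition gaps*. By Rolle's theorem, $p'$ vanishes in each of the other $N-2$ gaps between consecutive nodes. This gives $2N-4$ distinct zeros of $p'$.

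*Noninteger $tL$.* The nodes are symmetric about $0$. For even $p$, (10) amounts to $t$ linear conditions on $t$ coefficients. A solution of the homogeneous system has $2t$ zeros and therefore vanishes. So (10) has a solution $p_L$.

Here $2N-4=2t-2$, so the zeros of $p_L'$ listed above are simple, and there are no others. They alternate between nodes and Rolle points. The polynomial rises monotonically from $0$ to $1$ across a transition gap. Hence the interior and exterior nodes are the minima, and part 1 follows.

By (8), any beam as in part 2 satisfies (10). The same count of zeros proves part 2.

*Integer $tL=k$.* Rotate so that $I=[0,L]$, and write $\chi(x)=\csc^2\pi x$. Selberg's polynomial is

$$p_L(x)=\frac{\sin^2\pi tx}{t^2}\left[\sum_{j=0}^k\chi\!\left(x-\frac jt\right)+\frac t\pi\big(\cot\pi x-\cot\pi(x-L)\big)\right].$$

It belongs to $\mathcal T$. Outside $I$, the bracket equals

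$$\sum_{j=0}^k\chi(x-j/t)-t\int_0^L\chi(x-y)\,dy,$$

which is positive by convexity of $\chi$ and the trapezoid rule. Inside $I$, use the identity $t^{-2}\sin^2(\pi tx)\sum_{j=0}^{t-1}\chi(x-j/t)=1$ to get

$$p_L(x)-1=\frac{\sin^2\pi tx}{t^2}\left[t\int_L^1\chi(x-y)\,dy-\sum_{j=k+1}^{t-1}\chi\!\left(x-\frac jt\right)\right].$$

This bracket is positive by convexity and the midpoint rule. Part 1 follows.

For part 2, the beam again satisfies (10). Applying (8) to $p'$ shows that its two endpoint slopes sum to zero. If both vanish, then $p'$ has $2t-2$ distinct zeros, all simple, and none lies in a transition gap. The endpoints are then strict local maxima, contradicting $p\ge1$ on $I$. ∎

For $L\ge1-1/t$, put $p_L\equiv1$. Lemma 7, applied to $p_{L'}$ with $L'>L$, shows that $A$ is nondecreasing.

*Proof of Theorem 2:* If $\mathbb P[p(\Theta)\ge1]\ge1-\epsilon$, then $|\{p\ge1\}|\ge L$, and so $\int p\ge A(L)$. A rotation of $p_L$ attains this bound. Hence $s_\epsilon=\rho/A(L)$. ∎

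**Lemma 9.** Let $L<1-1/t$.

1. Every $p\in\mathcal P$ satisfies
$$|\{p\ge1\}|\le L+C\Big(\textstyle\int p-A(L)\Big)^+.\tag{11}$$
2. Suppose also that $L>1/t$, and that $p\in\mathcal P$ has $|\{p\ge1\}|\ge L$ and $\int p\le A(L)$. Then $\{p\ge1\}$ is an arc of length $L$. If $tL$ is noninteger, then $p$ is a rotation of $p_L$.

*Proof:* For part 1, by Lemma 7 and monotonicity, it suffices to show that the lower right derivative of $A$ at $L$ is positive. Suppose instead that $L_l\downarrow L$ and $A(L_l)-A(L)=o(L_l-L)$.

Apply the quadrature (8) for the length $L$ to $p_{L_l}$. This gives

$$0\le p_{L_l}(-L/2)-1\le\frac{A(L_l)-A(L)}{\lambda_0}=o(L_l-L).$$

Also $p_{L_l}(-L_l/2)=1$. Beams of bounded mean form a compact set. A subsequential limit therefore majorizes $\mathbf 1_I$, has mean $A(L)$, and has zero slope at $-L/2$. This contradicts Lemma 8.

For part 2, (11) gives $|\{p\ge1\}|=L$. An isolated point of $\{p\ge1\}$ would add at least $c\sqrt\eta$ to the measure of $\{p\ge1-\eta\}$. But (11), applied to $p/(1-\eta)$, allows only $C\eta$. So $\{p\ge1\}$ is a union $E$ of $m$ nondegenerate arcs.

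Equality in (9) forces $p$ to have a local minimum at every $\omega$-preimage of an interior or exterior node. Since $p$ is nonconstant, it has at most $t-1$ local minima. Therefore

$$m(N-2)\le t-1.$$

If $N=t+1$, this gives $m=1$. If $N=t$, then $2\le k\le t-2$, so $t\ge4$ and again $m=1$. Finally, when $N=t+1$, the conditions (10) determine $p$ in $\mathcal T$, because the difference of two solutions has $2t$ zeros. ∎

## Appendix C: Proof of Theorem 3, Part 2

Write $A=A(L)$. Since $k\ge2$, there is an interior node, so $0<w<1$. By Theorem 2,

$$\Psi_n(b)=\inf\Big\{e(p):p\in\mathcal P,\ \textstyle\int p\le A(1+b\sigma)\Big\},\qquad e(p)=\mathbb P[p(\Theta)<1+\sigma Z].$$

Let $z_n=\sqrt{\log(1/\sigma)}=\sqrt{(\log n)/2}+o(1)$, so that $e^{-z_n^2/2}=\sqrt\sigma$. By Lemma 1, it suffices to find a constant $K$ such that, for large $n$,

$$\Psi_n(wz_n+K/A)\le\epsilon-\sigma\quad\text{and}\quad\Psi_n(wz_n-K)\ge\epsilon+\sigma.\tag{12}$$

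### A. Achievability

Choose $\psi\in\mathcal T$ equal to $1$ at the interior nodes and to $0$ at the other nodes. This is possible because $N\le2t-1$. By (8), $\int\psi=wA$. Put

$$p_n=p_L+z_n\sigma\psi+K\sigma,\qquad\text{so that}\quad\int p_n=A\big(1+\sigma(wz_n+K/A)\big).$$

Near an interior or exterior node $x_j$, Lemma 8 and completion of the square give

$$p_n(x)\ge p_L(x_j)+z_n\sigma\psi(x_j)+c(x-x_j)^2+K\sigma-Cz_n^2\sigma^2.$$

Since $z_n^2\sigma^2=o(\sigma)$, the polynomial $p_n$ is a beam for large $n$. Near each interior node,

$$p_n(x)\ge1+z_n\sigma+c(x-x_j)^2.$$

Let $I_n$ be the arc concentric with $I$ of length $L+cK\sigma$, with $c$ small. As $\psi$ vanishes at the endpoints of $I$, we have $p_n\ge1$ at the endpoints of $I_n$. From there, $p_n$ increases inward with slope at least $c$ over a fixed distance. On the rest of $I_n$, away from the interior nodes, $p_n\ge1+c$.

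Using $Q(z+y)\le e^{-z^2/2}e^{-y^2/2}$ for $z,y\ge0$, we obtain

$$\int_{I_n}Q\!\left(\frac{p_n(x)-1}\sigma\right)dx\le C\sigma+C\sqrt\sigma\,e^{-z_n^2/2}\le C\sigma.$$

Rotate $p_n$ so that $I_n$ has probability $\Pi(|I_n|)\ge1-\epsilon+cK\sigma$. Since $f$ is bounded,

$$e(p_n)\le\epsilon-cK\sigma+C\sigma.$$

This proves the first half of (12).

### B. Converse

Suppose that the second half of (12) fails for every $K$. Then, along a subsequence, there are beams $p_n$ and numbers $K_n\to\infty$ with

$$e(p_n)\le\epsilon+\sigma,\qquad\int p_n\le A\big(1+\sigma(wz_n-K_n)\big).\tag{13}$$

Let $\mu_n(u)=|\{p_n\ge u\}|$. By the definition of $\Pi$,

$$e(p_n)\ge1-\mathbb E\big[\Pi(\mu_n(1+\sigma Z))\big].\tag{14}$$

Applying (11) to $p_n/u$ for $u\ge1/2$, and enlarging $C$ to cover $u<1/2$, gives

$$\mu_n(u)\le L+C\big(z_n\sigma+(1-u)^+\big)\quad\text{for all }u.\tag{15}$$

*Step 1: the limiting beam.* Pass to a subsequence along which $p_n\to p$. Then $\int p\le A$. For each $\eta>0$, (13) implies $\mathbb P[p(\Theta)<1-\eta]\le\epsilon$. Hence $|\{p\ge1\}|\ge L$.

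By Lemma 9, $\{p\ge1\}$ is an arc of length $L$. Since (14) is invariant under rotation, we may take this arc to be $I$. By (8), $p=1$ at the interior nodes. By Lemma 8, $p$ has nonzero slope at the endpoints.

Fix small neighborhoods of the two endpoints, away from the other nodes, on which $|p'|$ is bounded below. Let $J$ be the closed arc obtained by removing them from $I$. Then $p>1$ at the ends of $J$.

*Step 2: every ripple is lifted.* Let $u_n=\min_Jp_n$. We claim that, for large $n$,

$$u_n\ge1+\sigma(z_n-2).\tag{16}$$

Suppose not, and put $d=\max\{\sigma,1-u_n\}$. Then $d\to0$ and $u_n+d\le1+\sigma(z_n-1)$.

The minimum is attained at a point that stays away from the ends of $J$. There $p_n'=0$, and $|p_n''|\le C$ everywhere. Thus

$$|\{u_n\le p_n<u_n+d\}|\ge c\sqrt d.$$

Combining this with (15) at $u_n$ shows that, for $u\ge1+\sigma(z_n-1)$,

$$\mu_n(u)\le L+C(z_n\sigma+d)-c\sqrt d\le L-c\sqrt\sigma.$$

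Insert this and (15) into (14):

$$e(p_n)\ge\epsilon-Cz_n\sigma+c\sqrt\sigma\,Q(z_n-1)\ge\epsilon+\sigma\left(\frac{c\,e^{z_n}}{z_n}-Cz_n\right).$$

This contradicts (13) for large $n$, and proves (16).

*Step 3: the arc cannot shrink.* For large $n$, the beam $p_n$ crosses level $1$ once near each endpoint of $I$, with slope bounded away from zero. It is below $1-c$ away from a neighborhood of $I$.

Let $I_n$ be the arc between the two crossings. By (16) and monotonicity near the crossings, $p_n\ge1$ on $I_n$. Moreover,

$$\mu_n(u)\le|I_n|+C(1-u)^+\quad\text{for all }u.$$

Then (13) and (14) give $\Pi(|I_n|)\ge1-\epsilon-C\sigma$. Hence $|I_n|\ge L-C\sigma$.

*Step 4: the cost.* Rotate the quadrature (8) so that it is centered on $I_n$. The rotation tends to zero, so the interior nodes lie in $J$, where (16) applies. The two endpoint nodes are within $C\sigma$ of $I_n$, so $p_n\ge1-C\sigma$ there. At the exterior nodes $p_n\ge0$. Therefore

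$$\int p_n\ge wA\big(1+\sigma(z_n-2)\big)+(1-w)A(1-C\sigma)\ge A\big(1+\sigma(wz_n-C)\big).$$

This contradicts $K_n\to\infty$ in (13). ∎

## Appendix D: Proof of Theorem 3, Parts 1 and 3

*Part 1.* Here $A(L)=2\lambda_0$ is analytic, with $A'(L)>0$. The decreasing rearrangement of $f$ is Lipschitz. So $F(s)=1-\Pi(A^{-1}(\rho/s))$ has a positive Lipschitz derivative near $s_\epsilon$. The converse follows from Theorem 5.

For achievability, rotate $p_L$ so that $I$ has probability $1-\epsilon$. There is no interior node, and the endpoint slopes are nonzero. For $u$ near $1$, the set $\{p_L\ge u\}$ therefore contains an arc $I_u$ whose endpoints depend smoothly on $u$, with $I_1=I$.

The function $u\mapsto\mathbb P[\Theta\notin I_u]$ has a Lipschitz derivative. This derivative is positive at $1$, because $f\ge\Pi'(L)>0$ on $I$. Taylor's theorem gives

$$e\big((1+K\sigma^2)p_L\big)\le\epsilon-cK\sigma^2+C\sigma^2.$$

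Apply Lemma 1 with $b=K\sigma$ and $K$ large.

*Part 3.* Here $A(L)=1$. For $p=1+\sigma v$, the power constraint reads $\int v\le b$, and $e(p)=\mathbb E[Q(v(\Theta))]$. Constant $v$ shows that $b_\epsilon\le Q^{-1}(\epsilon)$. Put $\epsilon_1=1-\Pi(1-1/t)$, which exceeds $\epsilon$.

We first show that $b_\epsilon>0$. If $\int v\le0$, then $\sum_{j=0}^{t-1}v(x+j/t)\le0$ for every $x$. There exist standard normal variables $Z_0,\dots,Z_{t-1}$ with sum zero. At least one of them satisfies $Z_j\ge v(x+j/t)$. Hence $\sum_jQ(v(x+j/t))\ge1$, and so $\int Q(v)\ge1/t$. Concavity of $\Pi$ now gives

$$\mathbb E[Q(v(\Theta))]\ge1-\mathbb E\big[\Pi(|\{v\ge Z\}|)\big]\ge1-\Pi\Big(1-\textstyle\int Q(v)\Big)\ge\epsilon_1.$$

Since $Q$ is Lipschitz, it follows that $b_\epsilon>0$.

If $b>b_\epsilon$, some fixed $v$ of mean $b$ has $\mathbb E[Q(v(\Theta))]<\epsilon$. For large $n$, $1+\sigma v$ is a beam, and part 1 of Lemma 1 applies.

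Now let $b<b_\epsilon$. Suppose that $\int v_l=b$ and $\limsup_l\mathbb E[Q(v_l(\Theta))]\le\epsilon$. A bounded subsequence would contradict the definition of $b_\epsilon$. Otherwise, $v_l/\|v_l\|$ has a nonzero limit point $u$ of mean zero.

For all but finitely many $x$, one of the values $u(x+j/t)$ is negative. So $|\{u<0\}|\ge1/t$, and $\mathbb P[u(\Theta)<0]\ge\epsilon_1$. Fatou's lemma gives a contradiction.

Thus $\Psi_n(b)\ge\epsilon+c$, and part 2 of Lemma 1 completes the proof. ∎

## Appendix E: Proof of Theorem 4

Let $L=1-\epsilon$. Let $A_g$ be the least mean of a beam with $|\{gp\ge1\}|\ge L$, so that $s_\epsilon=\rho/A_g$. By Lemma 9 and compactness, as $\eta\to0$ we have $A_g\to A(L)$, and the minimizers approach the rotations of $p_L$.

Fix a small neighborhood $\mathcal N\subset\mathcal P$ of these rotations. For $p\in\mathcal N$ and small $\eta$, define the *perturbed nodes* as follows:

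- the two points near the endpoints where $gp$ crosses $1$;
- the nondegenerate minima of $gp$ near the interior nodes;
- the nondegenerate minima of $p$ near the exterior nodes.

By compactness, there is an $\eta_0>0$ such that, for small $\eta$, the set $\mathcal N$ contains every beam with $\int p\le A_g+\eta_0$ and $|\{gp\ge1\}|\ge L$. The constants below are uniform in small $\eta$.

We first prove the analogue of (11):

$$|\{gp\ge1\}|\le L+C\Big(\textstyle\int p-A_g\Big)^+.\tag{17}$$

It suffices to consider $p\in\mathcal N$. Let $q$ be the beam of mean one with double zeros at the $t-1$ perturbed interior and exterior nodes. For $0\le\theta\le c$, the polynomial $p-\theta q$ is a beam, since $q\le Cp$.

Replacing $p$ by $p-\theta q$ moves each crossing by $O(\theta)$. Near a perturbed interior node $y$, it multiplies the locally convex function $gp-(gp)(y)$ by a factor between $1-C\theta$ and $1$. So it lengthens any interval on which $gp<1$ by $O(\theta)$.

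The covered measure thus falls by at most $C\theta$, while the mean falls by $\theta$. If $|\{gp\ge1\}|=L+\delta$ with $\delta>0$, taking $\theta=c\delta$ gives $\int p\ge A_g+c\delta$. This proves (17).

Now consider beams with

$$\mathbb P[(gp_n)(\Theta)<1+\sigma Z]\le\epsilon+\sigma,\qquad\int p_n\le A_g(1+z_n\sigma).$$

As in Step 1 of Appendix C, their limit points are minimizers for $A_g$. These are arbitrarily close to rotations of $p_L$ when $\eta$ is small.

Steps 2 and 3 then apply to $gp_n$, with (17) in place of (11). Step 2 needs only that $d$ be below a small constant, which holds for small $\eta$. We conclude that $gp_n\ge1+\theta_n$ at the perturbed interior nodes, where $\theta_n=\sigma(z_n-2)$. Also, the arc between the crossings has length at least $L-C\sigma$.

Choose $\psi_n\in\mathcal T$ with $g\psi_n=1$ at the perturbed interior nodes and $\psi_n=0$ at the other perturbed nodes. We can take it close to a rotation of $\psi$, so that $\int\psi_n\ge wA(L)/2$.

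Complete the square near the minima, as in Appendix C-A. For large $K$ and $n$, the polynomial $\tilde p_n=p_n-\theta_n\psi_n+K\sigma$ is a beam, and $g\tilde p_n\ge1$ on an arc of length $L$. Hence

$$\int p_n\ge A_g+\theta_nwA(L)/2-K\sigma.$$

It follows that $\Psi_n(cz_n)\ge\epsilon+\sigma$ for large $n$. Lemma 1 completes the proof. ∎

## Appendix F: Proofs of Theorems 5 and 6

In this appendix, $y_n=\sqrt{\log n}$, so that $Q(y_n)\le1/\sqrt n$. As before, $s=s_\epsilon/(1+b\sigma)$.

### A. Proof of Theorem 5

For $b=y_n+K$, choose $\mathsf Q$ optimal at the threshold $s(1+\sigma y_n)$. By (5),

$$\Psi_n(b)\le F\big(s(1+\sigma y_n)\big)+Q(y_n)\le\epsilon-cK\sigma+1/\sqrt n.$$

For $b=-y_n-K$, (2) and (5) give

$$\Psi_n(b)\ge F\big(s(1-\sigma y_n)\big)-Q(y_n)\ge\epsilon+cK\sigma-1/\sqrt n.$$

For large $K$, Lemma 1 proves part 1.

For part 2, take $b=-K\sigma$. By (2) and Taylor's theorem,

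$$\Psi_n(b)\ge F(s)-C\sigma^2\ge\epsilon+cK\sigma^2-C\sigma^2.$$

Apply Lemma 1 again. ∎

### B. Proof of Theorem 6

Choose $\gamma\ge2$ with $\gamma/(1+\gamma)\ge w_0$. Let $\zeta$ be real and symmetric, where $\zeta^2$ has a $C^\infty$ pdf that is positive exactly on $(1/4,1/2)$. Let $\xi>0$ be such that $\xi^2-\gamma$ is log-normal, and let $G$ be the distribution function of $\xi^2$. Define

$$\mathbf H=\begin{cases}(1,0,\zeta)^{\rm T}&\text{with probability }2/3,\\(0,\xi,0)^{\rm T}&\text{with probability }1/3.\end{cases}$$

Then $\|\mathbf H\|^2$ has a $C^\infty$ pdf and finite mean. For $\epsilon<1/3$, its $\epsilon$-quantile lies in $(5/4,3/2)$, where the pdf is positive. This proves part 1.

For any $\mathsf Q$, put $q=\mathsf Q_{11}+\mathsf Q_{33}$. In the first state, the symmetry of $\zeta$ gives $S_{\mathsf Q}\le q$ with conditional probability at least $1/2$. In the second state, $S_{\mathsf Q}\le(\rho-q)\xi^2$. Hence, for $u>0$,

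$$\mathbb P[S_{\mathsf Q}<u]\ge\frac13\mathbf 1\{q<u\}+\frac13G\!\left(\frac u{\rho-q}\right).\tag{18}$$

For $\mathsf Q=\operatorname{diag}(q,\rho-q,0)$, equality holds with the first coefficient $1/3$ replaced by $2/3$. It follows that

$$F(u)=\tfrac13G\big(u/(\rho-u)\big),\qquad 0<u<\rho.$$

Let $\gamma_\epsilon=G^{-1}(3\epsilon)>\gamma$ and $w_\epsilon=\gamma_\epsilon/(1+\gamma_\epsilon)$. Then $s_\epsilon=\rho w_\epsilon$, and part 2 follows.

For part 3, write $q=s(1+z\sigma)$. Then

$$\frac s{\rho-q}=\left(\frac1{\gamma_\epsilon}+\sigma\Big(\frac b{w_\epsilon}-z\Big)\right)^{-1}.$$

Set $u=s(1+\sigma Z)$ in (18) and average over $Z$. The first term becomes $Q(z)/3$. The second term is nondecreasing in $z$. Since $G$ is smooth and Lipschitz, for $b,z=O(y_n)$ it equals

$$\epsilon+\kappa\sigma(z-b/w_\epsilon)+O(\sigma^2y_n^2),\qquad\kappa=\gamma_\epsilon^2G'(\gamma_\epsilon)/3>0.$$

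For achievability, take the diagonal matrix with $z=y_n$, and let $b=w_\epsilon y_n+K$. Then

$$\Psi_n(b)\le\epsilon-cK\sigma+1/\sqrt n.$$

For the converse, let $b=w_\epsilon y_n-K$, and distinguish three cases.

- If $z\ge y_n-1$, the second term alone is at least $\epsilon+\sigma$ when $K$ is large.
- If $-y_n\le z<y_n-1$, the second term is at least $\epsilon-Cy_n\sigma$. The first is at least $Q(y_n-1)/3\ge c\sigma e^{y_n}/y_n$, which dominates this deficit.
- If $z<-y_n$, the first term is $1/3-o(1)$, which exceeds $\epsilon$ by a constant.

Thus $\Psi_n(b)\ge\epsilon+\sigma$ for large $n$. Lemma 1 completes the proof. ∎
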